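# Semidefinite Relaxations and the Limits of Polynomial-Time Pricing in AC Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electricity markets with alternating current (AC) power flow, the prices that minimize lost opportunity cost (LOC) appear to be out of computational reach, and semidefinite programming (SDP) relaxations have been proposed in their place. We determine how much of the resulting loss is unavoidable, where LOC counts both the generators' forgone profit and the network's revenue shortfall. With hard line limits, we show that unless P = NP, no polynomial-time rule always improves on setting every price to zero. This holds even for single-period markets with small phase differences in which some prices leave almost no LOC. With penalized line limits and capped prices, we show that an explicit SDP is optimal market by market, assuming the Unique Games Conjecture and P ≠ NP. Each market generates a family of markets by splitting its buses and lines and letting the topology vary within a period. Up to an arbitrarily small error, SDP prices keep the LOC within the original market's SDP gap throughout this family. No polynomial-time rule does better, even on members whose minimum LOC is essentially as small as that of the original market. For rules that must also report a valid bound on their LOC, the same holds with a fixed topology. Without line limits, the optimal network relaxation is the standard SDP relaxation of AC power flow.

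## 1. Introduction

In a convex market, the multipliers of the balance constraints are prices at which every participant is content with its allocation. In a nonconvex market such prices may not exist, and prices are judged by their lost opportunity cost (LOC), the profit that participants give up by following the dispatch. Convex hull prices minimize the total LOC (Gribik et al. 2007).

Unit commitment with AC power flow (ACUC) has nonconvexities in both the generators and the network. Guo et al. (2026) propose pricing it through an SDP relaxation, in part because the pricing step then takes polynomial time. They bound the LOC by the relaxation's optimality gap whenever the price is a subgradient of the relaxed value function, and conclude that tight relaxations matter.

This leaves two questions. First, are good prices really hard to find? Hardness of dispatch does not settle this, since a pricing rule is handed the dispatch and need not evaluate its own LOC. Second, could a tighter relaxation, or an unrelated polynomial-time rule, do better than SDP?

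Our contributions are as follows.

1. **Hard line limits.** If costs are nonnegative, zero prices have LOC at most the dispatch cost $z$. Unless P = NP, no polynomial-time rule always achieves LOC below $z$, even when some prices achieve $\varepsilon z$ (Theorem 1). The instances lie in the ACUC model of Guo et al. (2026).

2. **Penalized line limits and capped prices.** Let a market have minimum LOC $\Gamma^{\rm CH}$, and let $\Gamma^{\rm SDP}$ be the limiting gap of the SDP in Section 4. SDP prices achieve $\Gamma^{\rm SDP}+\varepsilon$ on a family of markets derived from it. Under the Unique Games Conjecture and P ≠ NP, no polynomial-time rule achieves $\Gamma^{\rm SDP}-\varepsilon$, even on the members where $\Gamma^{\rm CH}+\varepsilon$ is attainable (Theorem 2). The topology varies within a period in this family, but it can be fixed if the rule must certify its LOC.

3. **No line limits.** In this case the same optimality holds for the standard AC relaxation $W\succeq0$, combined with the convex hulls of the generators (Corollary 1).

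Throughout, LOC includes the network term, as in Gribik et al. (2007) and Garcia et al. (2020). This term appears in the proof of the bound of Guo et al. (2026), although their statement drops it. Without it, pricing separates by bus and is easy. Our results are worst-case statements and do not address planar or typical grids.

Section 2 gives the model and the tools we cite. Section 3 treats hard limits. Section 4 defines the SDP-based mechanism, and Section 5 proves its optimality. Section 6 gives examples with $\Gamma^{\rm SDP}>\Gamma^{\rm CH}$. The remaining proofs are in the Appendix.

### 1.1. Literature Review

Three lines of work are relevant: (i) pricing in nonconvex electricity markets, (ii) the complexity of power flow and of prices, and (iii) the optimality of SDP relaxations.

First, convex hull prices for linear networks can be obtained by convexifying each generator (Hua and Baldick 2017). Ghosh et al. (2026) relate them to copositive prices. For AC networks, Garcia et al. (2020) define convex hull prices and approximate them by relaxation, and Ndrio et al. (2022) compare SDP prices with local multipliers. Guo et al. (2026) treat commitment and AC flow together. Our mechanism differs from theirs in using generator hulls, omitting squared demand constraints, and strengthening the network relaxation when lines have limits.

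Second, AC feasibility is NP-hard (Lehmann et al. 2016, Bienstock and Verma 2019), and Roughgarden and Talgam-Cohen (2015) connect complexity to the existence of equilibrium prices. We know of no earlier lower bound on the LOC of polynomial-time prices in AC markets where nearly supporting prices exist. Our first reduction uses power flows whose phases wind around a cycle (see Jafarpour et al. 2022).

Finally, Raghavendra (2008), building on Khot et al. (2007), converts gaps of a basic SDP into Unique Games hardness for constraint satisfaction. Our network relaxation is that SDP applied to voltages, and our reduction and its soundness analysis follow his. Bandeira et al. (2020) study a related relaxation over groups. Pricing requires two further steps. The reduction must withstand arbitrary nodal prices chosen after the instance is built, and hardness of evaluating prices must be turned into hardness of finding them with no loss in the constant.

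### 1.2. Notation

We write $\mathbf j$ for the imaginary unit, $\bar a$ for the conjugate of $a$, and $\langle a,b\rangle=\operatorname{Re}\sum_r a_r\bar b_r$. We let $x^+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. The real and imaginary parts of a price apply to real and reactive power. All input data, including the dispatch, are rational.

## 2. Background

### 2.1. ACUC Markets and Lost Opportunity Cost

A network is a simple graph with buses $\mathcal N$ and lines $\mathcal L$. Bus $i$ has a voltage in
$$A_i=\{v\in\mathbb C:\ 0<V_i^{\min}\le|v|\le V_i^{\max}\}.$$
Line $e=\{i,j\}$ has admittance $Y_e$ and rating $S_e\in(0,\infty]$. Its flow out of $i$ and its overload are
$$s_{ij}=\bar Y_e\,v_i(\bar v_i-\bar v_j),\qquad o_e=\big(\max(|s_{ij}|,|s_{ji}|)-S_e\big)^+ .$$

There are $T$ periods, with demands $D_{it}\in\mathbb C$. Generator $g$ sits at bus $i(g)$ and has a compact set $X_g\subset\mathbb C^T\times\mathbb R$ of schedule and cost pairs $(s_g,c_g)$. We assume that linear functions can be optimized over $X_g$ in polynomial time, as holds for standard thermal units (Frangioni and Gentile 2006).

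Each market comes with a *dispatch*: points $(s_g^\circ,c_g^\circ)\in X_g$ and voltages $v^\circ_{it}$ that balance every bus and overload no line. Its cost is $z=\sum_g c_g^\circ$.

At single-period prices $\lambda\in\mathbb C^{\mathcal N}$ and overload penalty $\Lambda$, line $e$ earns
$$\phi_e(v_i,v_j;\lambda)=-\langle\lambda_i,s_{ij}\rangle-\langle\lambda_j,s_{ji}\rangle-\Lambda o_e .$$
The network can earn at most
$$h_\Lambda(\lambda)=\max_{v\in\prod_iA_i}\ \sum_{e\in\mathcal L}\phi_e(v_i,v_j;\lambda).$$
Limits are *hard* if $\Lambda=\infty$, meaning that overloads are forbidden, and *penalized* otherwise. By compactness, $h_\Lambda\downarrow h_\infty$ as $\Lambda\to\infty$. We omit $\Lambda$ when it is fixed.

Let $\rho_t(\lambda)$ be the network's earnings under the dispatch in period $t$, a linear function of $\lambda$.

**Definition 1 (Total LOC).** For $\lambda\in\mathbb C^{\mathcal N\times T}$, let
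$$G(\lambda)=\sum_g\Big[\max_{(s,c)\in X_g}\big(\langle\lambda_{i(g)},s\rangle-c\big)-\big(\langle\lambda_{i(g)},s_g^\circ\rangle-c_g^\circ\big)\Big],$$
$$\mathrm{LOC}(\lambda)=G(\lambda)+\sum_t\big[h(\lambda_t)-\rho_t(\lambda_t)\big].\tag{1}$$
For a market with hard limits, let $\Gamma^{\rm CH}=\inf_\lambda\mathrm{LOC}(\lambda)$.

Every bracketed term is convex and nonnegative. With hard limits, the network term is the largest revenue shortfall on physically feasible transmission rights. Prices are *capped* at $K$ if all their entries have modulus at most $K$.

### 2.2. Complexity Tools

Suppose a graph contains a cycle with vertices $0,\dots,\ell-1$. A *retraction* is a map from all vertices to $\mathbb Z_\ell$ that fixes the cycle and sends adjacent vertices to equal or adjacent values.

**Fact 1 (Feder and Hell 1998).** For each fixed $\ell\ge4$, deciding whether a retraction exists is NP-complete.

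A *unique game* is a probability distribution on constraints $(c,u,p)$, where $c$ and $u$ are vertices on opposite sides of a bipartite graph and $p$ is a permutation of $[R]$. A labeling $\sigma$ satisfies the constraint if $p(\sigma(c))=\sigma(u)$.

**Unique Games Conjecture (UGC; Khot 2002).** For every $\delta>0$ there are $R$ and a polynomial-time map from Boolean formulas to unique games with the following property. If the formula is satisfiable, some labeling satisfies probability at least $1-\delta$. Otherwise no labeling satisfies more than $\delta$.

A recent preprint (OpenAI 2026) announces a proof of the UGC. We keep it as an explicit hypothesis.

The next lemma is due to Beigel et al. (1995) and Ogihara (1995).

**Lemma 1 (Exclusion).** Fix $k$. Suppose a polynomial-time algorithm, given any $k$ formulas, outputs a vector in $\{0,1\}^k$ that differs from their vector of satisfiability indicators. Then P = NP.

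## 3. Pricing with Hard Line Limits

We place two transmission corridors in series. Good prices must put the price difference across the true bottleneck, and identifying it is NP-hard.

**Theorem 1 (Zero prices cannot be beaten).** Fix $\varepsilon>0$. Consider single-period markets with hard limits, lossless lines, unit voltage magnitudes, and convex generators with nonnegative costs, whose ratings restrict the phase difference on every line to at most $\varepsilon$. Unless P = NP, no polynomial-time rule returns prices with $\mathrm{LOC}<z$ on all such markets that have $z>0$ and admit prices with $\mathrm{LOC}\le\varepsilon z$.

The threshold is exact, since $\mathrm{LOC}(0)\le z$.

*Proof of Theorem 1.* Fix an integer $\ell\ge\max(4,13/\varepsilon)$. By Fact 1, turn two formulas into two retraction instances, which we call blocks.

*Step 1: The market.* Identify vertex $\ell-1$ of block 1 with vertex $0$ of block 2. The resulting graph, with $n$ buses and $m$ lines, is the network. The *source* is vertex $0$ of block 1, and the *sink* is vertex $\ell-1$ of block 2.

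In each block, the path $0,1,\dots,\ell-1$ is the *corridor*, and its lines have admittance $-\mathbf j$. All other lines are *weak* and have admittance $-\mathbf j\zeta/m$, where $\zeta=\ell^{-2}/(n+1)$.

A line with admittance $-\mathbf jb$ and phase difference $\theta$ carries $b\sin\theta+\mathbf jb(1-\cos\theta)$. We give it rating $2b\sin(\delta/2)$, which imposes $|\theta|\le\delta$ modulo $2\pi$. Here $\delta$ is chosen so that $\sin(\delta/2)$ is a rational number of polynomial size and
$$\frac{2\pi}{\ell}\le\delta\le(1+\nu)\frac{2\pi}{\ell},\qquad \nu=\frac1{2(m+\ell^2)}.$$
In particular $\delta\le7/\ell\le\varepsilon$.

The sink has real demand $D=2/\ell$. The source and the sink each have a generator with real output in $[0,D]$, at marginal cost $0$ and $1$ respectively. Every bus also has real demand $\zeta$ and a free *auxiliary* generator with real output in $[0,2\zeta]$ and reactive output in $[-5,5]$.

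In the dispatch, all voltages equal $1$, the sink generator produces $D$, and each auxiliary generator produces $\zeta$. Thus $z=D$ and $\rho=0$. The auxiliary generator at $i$ has LOC $\zeta|\operatorname{Re}\lambda_i|+5|\operatorname{Im}\lambda_i|$.

*Step 2: A block without a retraction yields good prices.* In any feasible state, the phase differences around the block's cycle, taken in $[-\delta,\delta]$, sum to $0$ or $\pm2\pi$. We show that $\pm2\pi$ would give a retraction.

Rescale the phases, and reflect them if necessary, to obtain $x_u\in\mathbb R/\ell\mathbb Z$ whose increments around the cycle sum to $\ell$. Adjacent vertices differ by at most $1+\nu$, so each cycle increment lies in $[1-\ell\nu,1+\nu]$. Round $x_u$ to $\lfloor x_u+U\rfloor$, with a common $U$ uniform on $[0,1)$. A line acquires a difference larger than $1$ with probability at most $\nu$. A cycle increment differs from $1$ with probability at most $\ell\nu$. Since $(m+\ell^2)\nu<1$, some $U$ avoids all these events, and a rotation then gives a retraction.

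Hence the sum is $0$, and the corridor's phase differences add up to at most $\delta$. Choose real prices in $[0,1]$ that rise linearly from $0$ to $1$ along this corridor and are constant on the other block. The source and sink generators then have no LOC. Using $\sin\theta\le\theta+\delta^3/6$ on the corridor,
$$\mathrm{LOC}\le\frac{\delta}{\ell-1}+\frac{\delta^3}{6}+(n+1)\zeta\le\frac{25}{\ell^2}.\tag{2}$$
The right side is at most $\varepsilon z$.

*Step 3: Prices that beat zero reveal the bottleneck.* Let $\lambda$ be any prices, and let $\Delta_\kappa$ be the rise in $\operatorname{Re}\lambda$ along corridor $\kappa$. The source and sink generators together have LOC at least $D(1-\Delta_1-\Delta_2)$.

In any state, the weak lines carry at most $\zeta$ of real power out of a bus, and all lines together carry at most $5$ of reactive power. Therefore the network's earnings plus the auxiliary LOC are at least the real-power earnings of the corridors.

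Suppose block 1 has a retraction $r$. Give its vertices the phases $\pm2\pi r(u)/\ell$, and keep the phase constant on block 2. This state is feasible. For one choice of sign, the corridors earn $|\Delta_1|\sin(2\pi/\ell)\ge2D|\Delta_1|$. Thus
$$\mathrm{LOC}(\lambda)\ge D(1-\Delta_1-\Delta_2)+2D|\Delta_1|\ge z+D\big(|\Delta_1|-|\Delta_2|\big).$$
The symmetric bound holds if block 2 has a retraction.

*Step 4: Conclusion.* If exactly one formula is satisfiable, Step 2 shows that the rule must return $\mathrm{LOC}<z$. By Step 3, the satisfiable formula then has the strictly smaller $|\Delta_\kappa|$. Output $(1,0)$ if $|\Delta_1|\ge|\Delta_2|$ or if the rule fails to return prices in time, and $(0,1)$ otherwise. This is never the true satisfiability vector, so Lemma 1 applies. ∎

## 4. Pricing with Semidefinite Relaxation

We now penalize overloads and cap prices, as system operators commonly do. Section 4.1 describes a relaxation in network terms, and Section 4.2 writes it as an SDP.

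### 4.1. Splitting a Network

**Definition 2 (Splitting).** A *splitting* replaces each bus $i$ by a finite set $B_i$ of sub-buses with a probability distribution $(w_a)$. It replaces each line $e=\{i,j\}$ by a distribution $(w_{ab})$ on $B_i\times B_j$ with these marginals. We require real vectors $\xi_a$ such that
$$\|\xi_a\|^2=w_a,\qquad\langle\xi_a,\xi_{a'}\rangle=0\ \ (a\ne a'\in B_i),\qquad\langle\xi_a,\xi_b\rangle=w_{ab}\ \ (a\in B_i,\ b\in B_j,\ \{i,j\}\in\mathcal L).$$
In the *split network*, $a\in B_i$ has voltage range $A_i$, and line $ab$ has admittance $w_{ab}Y_e$ and rating $w_{ab}S_e$. Sub-buses and lines of weight zero are discarded.

Line $ab$ earns $w_{ab}\phi_e$. Prices on the original buses apply to a split network by giving each sub-bus its parent's price. Define
$$\hat h_\Lambda(\lambda)=\sup\{\text{earnings of a split network at prices }\lambda\},$$
where the supremum runs over splittings and voltages. The trivial splitting gives $\hat h_\Lambda\ge h_\Lambda$. The function $\hat h_\Lambda$ is convex and Lipschitz, being a supremum of affine functions with bounded coefficients.

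**Definition 3 (SDP gap).** Let $n_\Lambda(\lambda)=\sum_t[\hat h_\Lambda(\lambda_t)-\rho_t(\lambda_t)]$, which is nonnegative. Define
$$\Gamma^{\rm SDP}=\inf_{\lambda,\ \Lambda<\infty}\big[G(\lambda)+n_\Lambda(\lambda)\big]\ \ge\ \Gamma^{\rm CH}.$$

**Lemma 2 (Operations on splittings).**

(a) A splitting of a split network is a splitting of the original network. The product of two splittings, with product weights, is a splitting.

(b) Applying a Markov kernel to each $B_i$, independently at the two ends of each line, gives a splitting.

(c) For fixed sets $B_i$, splittings with positive rational weights are dense.

Without line limits, splitting recovers the standard relaxation (Lavaei and Low 2012).

**Proposition 1 (Networks without line limits).** If every $S_e=\infty$, then $\hat h(\lambda)$ equals the maximum of the network's earnings over
$$W\succeq0,\qquad (V_i^{\min})^2\le W_{ii}\le(V_i^{\max})^2,\qquad s_{ij}=\bar Y_e(W_{ii}-W_{ij}),\tag{3}$$
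with $W$ Hermitian.

### 4.2. The SDP-Based Mechanism

Choose a finite $\eta$-net $\Omega_i\subset A_i$ of rational points for each bus. A splitting with $B_i=\Omega_i$ is described by the Gram matrix $Z$ of its vectors, which satisfies
$$Z\succeq0,\qquad Z_{i\alpha,i\alpha'}=0\ \ (\alpha\neq\alpha'),\qquad\sum_\alpha Z_{i\alpha,i\alpha}=1,$$
$$Z_{i\alpha,j\beta}\ge0,\qquad\sum_\beta Z_{i\alpha,j\beta}=Z_{i\alpha,i\alpha}\qquad(\{i,j\}\in\mathcal L).\tag{4}$$
Set $s_{ij}(Z)=\sum_{\alpha,\beta}Z_{i\alpha,j\beta}\,s_{ij}(\alpha,\beta)$, and define $o_e(Z)$ in the same way. The pricing problem is
$$\begin{aligned}\min\quad&\sum_gc_g+\Lambda\sum_{e,t}o_e(Z^t)+K\sum_{i,t}|y_{it}|\\ \text{s.t.}\quad&\sum_{g:\,i(g)=i}s_{gt}+y_{it}-\sum_{j:\{i,j\}\in\mathcal L}s_{ij}(Z^t)=D_{it}\qquad(\lambda_{it})\\ &(s_g,c_g)\in\operatorname{conv}X_g,\quad y_{it}\in\mathbb C,\quad Z^t\text{ satisfies (4)}.\end{aligned}\tag{5}$$
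For fixed $\eta$, the order of $Z^t$ is linear in the number of buses.

Let $h^\Omega(\lambda)$ be the maximum earnings over (4), and let $\mathrm{LOC}^\Omega$ be (1) with $h^\Omega$ in place of $h$. The dual function of (5) equals $z-\mathrm{LOC}^\Omega(\lambda)$ at capped prices and $-\infty$ elsewhere. Optimal multipliers therefore minimize $\mathrm{LOC}^\Omega$ under the cap. The ellipsoid method does this in polynomial time to any fixed accuracy (Grötschel et al. 1988).

**Definition 4 (SDP-based mechanism).** The operator posts optimal multipliers $\lambda$ of (5) and reports the bound $\mathrm{LOC}^\Omega(\lambda)+T\eta'$, where
$$\eta'=4\eta\,(2K+\Lambda)\Big(\max_iV_i^{\max}\Big)\sum_e|Y_e|.$$

**Proposition 2 (Validity).** At capped prices, $h^\Omega\le\hat h\le h^\Omega+\eta'$. In particular, the reported bound is at least $\mathrm{LOC}(\lambda)$.

It follows that $\Gamma^{\rm SDP}$ is the limit of the gap between $z$ and the value of (5), as $\eta\to0$ and then $K,\Lambda\to\infty$.

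## 5. Optimality of Semidefinite Prices

A single market can be priced by exhaustive search, so a complexity statement needs a family. We use markets with the same generator types, voltage ranges, resistance-to-reactance ratios, and dispatch cost as the given one.

**Definition 5 (Derived markets).** Let $M$ be a market with hard limits. A member of $\mathcal F_k(M;\Lambda,K)$ is specified by $k$ rational splittings with the same sub-buses and sub-bus weights.

- Sub-bus $a\in B_i$ has demand $w_aD_{it}$ and a copy of each generator at $i$, with output and cost multiplied by $w_a$.
- Each period consists of $k$ intervals of length $1/k$. Interval $\kappa$ uses the $\kappa$th split network and has its own prices.
- Generators hold their output constant within a period, so they face the average of its $k$ prices.
- Overloads have penalty $\Lambda$, and prices are capped at $K$.

The dispatch of $M$ is copied to the sub-buses, where it is feasible and costs $z$. The network terms in (1), and the corresponding terms in (5), are averaged over intervals. For $k=1$ the topology is fixed.

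**Theorem 2 (Optimality of SDP prices).** Let $M$ be any market with hard limits, with gaps $\Gamma^{\rm CH}$ and $\Gamma^{\rm SDP}$, and let $\varepsilon>0$. There is $k$ such that the following holds for all sufficiently large fixed rational $\Lambda$ and $K$. Call a derived market *well priceable* if it admits capped prices with $\mathrm{LOC}\le\Gamma^{\rm CH}+\varepsilon$.

(i) For sufficiently small fixed $\eta$, the SDP-based mechanism runs in polynomial time and reports a valid bound of at most $\Gamma^{\rm SDP}+\varepsilon$ on every member of $\mathcal F_k$ and $\mathcal F_1$.

Assume in addition the UGC and P ≠ NP.

(ii) No polynomial-time rule returns capped prices with $\mathrm{LOC}\le\Gamma^{\rm SDP}-\varepsilon$ on all well priceable members of $\mathcal F_k$.

(iii) No polynomial-time rule returns capped prices and a valid upper bound on their LOC for every member of $\mathcal F_1$, with the bound at most $\Gamma^{\rm SDP}-\varepsilon$ on all well priceable members.

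The proof rests on the following proposition. It says that networks behaving like the relaxation cannot be told apart from networks behaving like the original. For prices $\lambda'$ on sub-buses, let $[\lambda']_i=\sum_{a\in B_i}w_a\lambda'_a$.

**Proposition 3 (Indistinguishable networks).** Assume the UGC. Fix a network, finite $\Lambda$ and $K$, and $\varepsilon>0$. There is a polynomial-time map from formulas to rational splittings whose maximum earnings $h'$ satisfy the following.

(a) If the formula is satisfiable, then $h'(\lambda')\ge\hat h([\lambda'])-\varepsilon$ for all capped prices $\lambda'$ on the sub-buses.

(b) If it is unsatisfiable, then $h'(\lambda)\le h(\lambda)+\varepsilon$ for all capped prices $\lambda$ on the original buses.

*Proof of Theorem 2.* Write $\Gamma=\Gamma^{\rm SDP}$. Choose $k\ge2$ with $3k\varepsilon/4>2\Gamma+2$. Choose prices $\lambda^0,\lambda^1$ and a finite $\Lambda_1$ such that
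$$G(\lambda^0)+\sum_t\big[h_{\Lambda_1}(\lambda^0_t)-\rho_t(\lambda^0_t)\big]\le\Gamma^{\rm CH}+\frac\varepsilon2,\qquad G(\lambda^1)+n_{\Lambda_1}(\lambda^1)\le\Gamma+\frac\varepsilon2.$$
Let $\Lambda\ge k\Lambda_1$ and $K\ge k\max(\|\lambda^0\|_\infty,\|\lambda^1\|_\infty)$. Write $n=n_\Lambda$, so that $n\le n_{\Lambda_1}$.

*Step 1: The upper bound.* On a derived market, use $\lambda^1$ at all sub-buses and in all intervals. A solution of (4) on a split network is a splitting of the original network, by Lemma 2(a). These prices therefore have
$$\mathrm{LOC}^\Omega\le G(\lambda^1)+n(\lambda^1)\le\Gamma+\varepsilon/2.$$
The mechanism minimizes $\mathrm{LOC}^\Omega$. Splitting preserves $\sum_e|Y_e|$, so a single choice of $\eta$ makes $T\eta'\le\varepsilon/4$ throughout the family. The remaining $\varepsilon/4$ covers solver accuracy. Proposition 2 now gives (i).

*Step 2: A market from $k$ formulas.* Apply Proposition 3 with accuracy $\varepsilon/(4T)$ to each formula. To give the splittings common sub-buses, take the product of their sub-bus sets, which has polynomial size. In interval $\kappa$, couple the $\kappa$th coordinate by the $\kappa$th splitting and the other coordinates independently. This is a splitting by Lemma 2(a,b).

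Both parts of Proposition 3 survive. For (a), use voltages that ignore the extra coordinates, and average the prices over those coordinates. For (b), given any voltages, draw the extra coordinates independently for each old sub-bus. This gives random voltages on the old split network with the same expected earnings.

In Steps 3 and 4, suppose that formula $\kappa^*$ is the only unsatisfiable one.

*Step 3: The market is well priceable.* Post $k\lambda^0$ in interval $\kappa^*$ of each period, and zero in the other intervals. Generators face the average price $\lambda^0$, and the zero-price intervals contribute no network LOC. We have
$$\tfrac1k\,h_\Lambda(k\lambda^0_t)=h_{\Lambda/k}(\lambda^0_t)\le h_{\Lambda_1}(\lambda^0_t).$$
By Proposition 3(b), the total LOC is at most $\Gamma^{\rm CH}+\varepsilon$.

*Step 4: Prices that beat the SDP single out $\kappa^*$.* Let $\lambda'$ be capped prices with $\mathrm{LOC}(\lambda')\le\Gamma-\varepsilon$. Let $\mu^\kappa\in\mathbb C^{\mathcal N\times T}$ be their sub-bus averages in interval $\kappa$, and let $\mu=\frac1k\sum_\kappa\mu^\kappa$.

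Apply Jensen's inequality to the generators and Proposition 3(a) to the intervals $\kappa\ne\kappa^*$. Dropping the nonnegative network term of interval $\kappa^*$ gives
$$\Gamma-\varepsilon\ \ge\ \mathrm{LOC}(\lambda')\ \ge\ G(\mu)+\frac1k\sum_{\kappa\ne\kappa^*}n(\mu^\kappa)-\frac\varepsilon4.\tag{6}$$
Since $G\ge0$, some $\kappa\ne\kappa^*$ has $n(\mu^\kappa)\le k\Gamma/(k-1)\le2\Gamma$.

On the other hand, the definition of $\Gamma$, the convexity of $n$, and (6) give
$$\Gamma\le G(\mu)+n(\mu)\le G(\mu)+\frac1k\sum_\kappa n(\mu^\kappa)\le\Gamma-\frac{3\varepsilon}4+\frac{n(\mu^{\kappa^*})}k .$$
Hence $n(\mu^{\kappa^*})\ge3k\varepsilon/4>2\Gamma+2$.

*Step 5: Conclusion.* The function $n$ is fixed and Lipschitz, and the capped prices of $M$ form a fixed compact set. A finite table therefore evaluates $n$ to within $1$.

Given any $k$ formulas, run a rule violating (ii) on the market of Step 2. Select an index $\kappa$ minimizing the tabulated value of $n(\mu^\kappa)$. If the rule does not return capped prices in time, select any index. By Steps 3 and 4, formula $\kappa$ is not the only unsatisfiable one. This excludes one satisfiability vector, so Lemma 1 gives P = NP. This proves (ii).

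For (iii), use a single formula and a single interval. If the formula is unsatisfiable, the prices $\lambda^0$ show that the market is well priceable, so the reported bound is at most $\Gamma-\varepsilon$. If it is satisfiable, all capped prices have
$$\mathrm{LOC}\ge G(\mu)+n(\mu)-\varepsilon/4\ge\Gamma-\varepsilon/4,$$
and a valid bound is at least this large. The reported bound thus decides satisfiability. ∎

**Corollary 1 (Optimality of the standard relaxation).** If $M$ has no line limits, then $\Gamma^{\rm SDP}$ is the gap of the relaxation formed by (3) and the generator hulls. Theorem 2 holds with (3) in place of (4), and with no voltage net.

*Proof.* The first claim follows from Proposition 1 and Lagrangian duality over compact convex sets. For the second, apply Proposition 1 to each split network in Step 1. The lower bounds do not involve the mechanism. ∎

## 6. Examples

Theorem 2 has content whenever $\Gamma^{\rm SDP}>\Gamma^{\rm CH}$. We give one example with line limits and one without.

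### 6.1. A Ring with Small Phase Differences

Take the market from the proof of Theorem 1 with a single block, consisting only of the cycle. Let $\ell\ge6$, $\delta\in[\pi/\ell,4/\ell]$, and $z=D=1/(4\ell)$. Phases cannot wind because $\ell\delta<2\pi$. Thus (2) gives $\Gamma^{\rm CH}\le100z/\ell$. We show that $\Gamma^{\rm SDP}=z$.

Put $\vartheta=\pi/\ell$. Split each bus uniformly into $\mathbb Z_{2\ell}$, and give sub-bus $a$ the voltage $e^{\mathbf j\vartheta a}$. On each line from $i$ to $i+1$, let $a-b$ equal $1,0,-1$ with probabilities $\frac5{16},\frac12,\frac3{16}$. The Fourier coefficients of this distribution are
$$c_r=\cos^2(r\vartheta/2)+\tfrac{\mathbf j}8\sin(r\vartheta),\qquad r\in\mathbb Z_{2\ell}.$$

We claim that each $c_r$ lies in the convex hull of the $\ell$th roots of unity. This is clear for $r=0$. Otherwise, let $S=|\sin(r\vartheta/2)|\ge\frac12\sin\vartheta$. We must show that $\langle c_r,e^{\mathbf j\varphi}\rangle\le\cos\vartheta$ for each odd multiple $\varphi\in[-\pi,\pi]$ of $\vartheta$.

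If $\cos\varphi\le\frac12$, the left side is at most $\frac58$. Otherwise it is at most $\cos\varphi-S^2/2+S|\sin\varphi|/4$. For $|\varphi|=\vartheta$ this is at most $\cos\vartheta$. For $|\varphi|\ge3\vartheta$, maximizing over $S$ bounds it by $1-\frac{15}{16}(1-\cos\varphi)\le\cos\vartheta$. This proves the claim.

Mixing the rank-one matrices $(\omega^{j-i})_{i,j}$ over $\ell$th roots of unity $\omega$ now gives $C^{(r)}\succeq0$ with unit diagonal and $C^{(r)}_{i,i+1}=c_r$. Then
$$Z_{ia,jb}=\operatorname{Re}\frac1{(2\ell)^2}\sum_rC^{(r)}_{ij}e^{-\mathbf jr\vartheta(a-b)}$$
is a Gram matrix as required by Definition 2.

No line is overloaded, and the average corridor flow is $\frac18\sin\vartheta\ge D$. Conjugating the voltages reverses this flow. As in Step 3 of Theorem 1, any prices with rise $\Delta$ along the corridor satisfy
$$G+n_\Lambda\ge D(1-\Delta)+D|\Delta|\ge z,$$
with equality at zero prices. So the gap between SDP prices and the best prices can be almost the entire dispatch cost.

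### 6.2. A Network without Line Limits

Take the Petersen graph with unit voltage magnitudes and unit conductances. Give each bus a generator with a wide output range, free reactive power, and marginal cost $-1$. At the uniform price $-1$, generators have no LOC and the network earns its losses $\sum_e|v_i-v_j|^2$. Call their maximum $h^*$.

The largest Laplacian eigenvalue is $5$. The projector onto its eigenspace, scaled to have unit diagonal, is feasible in (3) and has losses $50$. Weak duality gives $\Gamma^{\rm SDP}-\Gamma^{\rm CH}\ge50-h^*$.

If $h^*=50$, the eigenspace contains a vector whose entries all have modulus one. Index the vertices by pairs from $[5]$. The eigenvectors are $v_{\{p,q\}}=y_p+y_q$ with $\sum_p y_p=0$. Since
$$\sum_{q\ne p}|y_p+y_q|^2=|y_p|^2+\sum_q|y_q|^2,$$
all $|y_p|$ are equal. The $y_p$ are then five distinct equidistant points in the plane, which is impossible. Hence $\Gamma^{\rm SDP}>\Gamma^{\rm CH}$.

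## 7. Conclusion

With hard line limits, nearly supporting AC prices can exist while no polynomial-time rule always improves on zero prices, unless P = NP. With penalized limits and capped prices, and under the UGC and P ≠ NP, the gap of one explicit SDP is the best polynomial-time guarantee on the markets derived from any given one. A better guarantee must use structure that the derivation destroys, such as planarity or small treewidth.

Two questions remain. We do not know whether Theorem 2(ii) holds with the same constant for a fixed topology. It would also be useful to measure how much (4) improves on the standard relaxation in congested benchmark networks.

## Appendix

### A. Proofs for Section 2

*Proof of Lemma 1.* Maintain a list of restrictions of a given formula, at least one of which is satisfiable if the formula is. Branch on the variables one at a time.

Whenever the list has at least $2^k$ members, index $2^k$ of them by $b\in\{0,1\}^k$. Let $\psi_r$ be the disjunction of those with $b_r=1$. Run the algorithm on $\psi_1,\dots,\psi_k$, and delete the member indexed by its output $b$. If that member were the only satisfiable one among the $2^k$, the true satisfiability vector would be $b$, which is excluded. So the invariant is preserved, and the list has bounded length throughout. ∎

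### B. Proofs for Section 4

*Proof of Lemma 2.* (a) In both cases, multiply the weights and take tensor products of the vectors. The marginal conditions and the required inner products follow directly.

(b) Let $Z$ be the Gram matrix, and let $\mathsf K$ be the block-diagonal matrix of the kernels $\mathsf K_i$. Then $\mathsf K^\top Z\mathsf K\succeq0$ has the required line blocks. By Jensen's inequality, its diagonal blocks satisfy
$$\mathsf K_i^\top\operatorname{diag}(w)\mathsf K_i\preceq\operatorname{diag}(\mathsf K_i^\top w).$$
Adding the differences gives the required Gram matrix.

(c) The splittings form a convex subset of the rational affine space defined by the marginal and normalization conditions. It suffices to show that this subset has an interior point in that space.

Take weights near the uniform independent ones, and fill the blocks of nonadjacent buses with the products $w_aw_b$. After subtracting $ww^\top$, every block has zero row and column sums. On vectors summing to zero over each $B_i$, the diagonal blocks are uniformly positive definite and the other blocks are small. The matrix is therefore positive semidefinite. ∎

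*Proof of Proposition 1.* Given a splitting with voltages $v_a$, let $W$ be the Hermitian Gram matrix of the vectors $\sum_{a\in B_i}v_a\xi_a$. Then $W_{ii}=\sum_a w_a|v_a|^2$, and $W_{ij}=\sum_{a,b} w_{ab}v_a\bar v_b$ on lines. So $W$ satisfies (3) and has the same earnings.

Conversely, let $W$ satisfy (3), and put $C_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$. By continuity we may mix $C$ with the identity and assume $|C_{ij}|<1$ for $i\ne j$. For each such pair, give two phases $(\theta,\theta')$ the Poisson density
$$\frac{1-|C_{ij}|^2}{|1-\bar C_{ij}e^{\mathbf j(\theta-\theta')}|^2}$$
with respect to the uniform measure. Its marginals are uniform, and $\mathbb E\,e^{\mathbf jr(\theta-\theta')}=C_{ij}^r$ for $r\ge1$. For $i=j$, take $\theta=\theta'$ uniform.

For real square-integrable functions $f_i$ on the circle,
$$\sum_{i,j}\mathbb E\,f_i(\theta)f_j(\theta')=\sum_{r\in\mathbb Z}\sum_{i,j}\hat f_i(r)\,\overline{\hat f_j(r)}\,C^{(r)}_{ij}.$$
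Here $C^{(0)}$ is the all-ones matrix, $C^{(r)}$ is the entrywise $r$th power of $C$ for $r>0$, and $C^{(-r)}$ is its conjugate. The sum is nonnegative by the Schur product theorem.

Partitioning the circle into equal arcs therefore defines a splitting. Give each arc of bus $i$ the voltage with modulus $\sqrt{W_{ii}}$ and phase at the arc's midpoint. As the arcs shrink, the earnings converge to those of $W$. ∎

*Proof of Proposition 2.* A solution of (4) is a splitting with voltages, so $h^\Omega\le\hat h$.

Conversely, take any splitting with voltages and move each voltage to the net. Per unit of line weight, each flow and the overload change by at most $4\eta|Y_e|\max_iV_i^{\max}$. The earnings thus change by at most $\eta'$. Merging sub-buses that have the same parent and voltage gives a solution of (4), by Lemma 2(b). The last claim follows from $h\le\hat h$. ∎

### C. Proofs for Section 5

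Let $(\Omega,w)$ be a finite probability space with full support and orthonormal basis $\chi_0=1,\chi_1,\dots$. A function on $\Omega^n$ has an expansion
$$f(x)=\sum_\alpha\hat f(\alpha)\prod_r\chi_{\alpha_r}(x_r).$$
Let $|\alpha|$ be the number of nonzero entries of $\alpha$, and define
$$\mathrm{Inf}_r^{\le d}(f)=\sum_{\alpha_r\ne0,\ |\alpha|\le d}\hat f(\alpha)^2 .$$
This is convex in $f$. If $f$ takes values in $[0,1]$, each influence is at most $1$ and their sum over $r$ is at most $d$.

Let $\mathsf N_\gamma f(x)$ be the expectation of $f$ after each coordinate of $x$ is independently resampled with probability $\gamma$. The *Gaussian version* of a function replaces the $\chi_p(x_r)$, for $p\ge1$, by independent standard normal variables.

**Fact 2 (Invariance principle; Mossel et al. 2010, Theorem 3.20).** Given $(\Omega,w)$, $\gamma\in(0,1)$, and $\beta>0$, there are $\tau>0$ and $d$, independent of $n$, with the following property. If $f:\Omega^n\to[0,1]$ has $\mathrm{Inf}_r^{\le d}(f)\le\tau$ for all $r$, then the Gaussian version $\Phi$ of $\mathsf N_\gamma f$ satisfies $\mathbb E\operatorname{dist}(\Phi,[0,1])^2\le\beta$.

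*Proof of Proposition 3.* Write $\psi_e=(s_{ij},s_{ji},o_e)\in\mathbb R^5$. At capped prices, $\phi_e$ is a linear function of $\psi_e$ with coefficient norm at most $2K+\Lambda$. Put
$$H=1+(2K+\Lambda)\sum_e\max\|\psi_e\|.$$

*Step 1: One splitting for all prices.* The maximum earnings of all split networks are Lipschitz in $\lambda$ with a common constant. Choose a finite net of capped prices and a nearly optimal splitting for each net point. Take their product and perturb it to have positive rational weights, using Lemma 2.

This gives a fixed splitting $(B_i,w)$ such that, for every capped $\lambda$, there are voltages $(v_a)$ with
$$\sum_e\sum_{a,b}w_{ab}\,\phi_e(v_a,v_b;\lambda)\ge\hat h(\lambda)-\varepsilon/2.\tag{7}$$

Next choose the following constants, in order.

- A rational $\gamma\in(0,1)$ and an integer $m$ with $H(4\gamma+m^{-1/2})\le\varepsilon/4$.
- Finite nets $Q_i\subset A_i$, of size at most $q$, such that moving voltages to them changes the earnings of any split network at capped prices by at most $\varepsilon/4$.
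- A number $\beta>0$ with $H(4q\sqrt\beta+4q^2\beta)\le\varepsilon/4$.
- Constants $\tau$ and $d$ from Fact 2 that work for every $(B_i,w)$.
- A number $\delta>0$ with $4H\delta\le\varepsilon/4$ and $\delta<\dfrac{\varepsilon}{4H}\cdot\dfrac{\tau^2}{4|\mathcal N|qd}$.

*Step 2: The construction.* Map the formula to a unique game with parameter $\delta$ and labels $[R]$. Let $I=[R]\times[m]$, and let each permutation act on the first component. The sub-buses of $i$ are the pairs $(u,x)$ with $x\in B_i^I$. The weights on line $\{i,j\}$ are the law of the following experiment.

1. Draw a vertex $c$ from its marginal distribution.
2. Draw pairs $(x_r,y_r)$ independently from $(w_{ab})$, for $r\in I$.
3. Draw two constraints $(c,u,p)$ and $(c,u',p')$ independently, conditional on $c$.
4. Resample each coordinate of $x$ and of $y$ from its marginal, independently with probability $\gamma$, to obtain $\tilde x$ and $\tilde y$.
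5. Output the sub-buses $(u,\tilde x\circ p^{-1})$ and $(u',\tilde y\circ p'^{-1})$.

Item 1 is a splitting in which all buses share $c$, with orthogonal vectors of squared length $\Pr(c)$. Item 2 takes its product with copies of $(B_i,w)$. Items 3 to 5 apply Markov kernels. By Lemma 2 the result is a splitting. It is rational and can be computed in polynomial time.

*Step 3: Satisfiable formulas.* Let $\sigma$ satisfy probability at least $1-\delta$. Given capped prices $\lambda'$, choose $(v_a)$ satisfying (7) at $\lambda=[\lambda']$. Let
$$\psi_e^*=\sum_{a,b}w_{ab}\,\psi_e(v_a,v_b).$$
For each $s\in[m]$, define a state of the constructed network by giving sub-bus $(u,x)$ the voltage $v_a$, where $a=x_{(\sigma(u),s)}$.

Draw a line above $e$ by the experiment, and let $\psi^s$ be its value of $\psi_e$ in state $s$. With probability at least $1-2\delta$, both constraints are satisfied. Conditional on such constraints, $\psi^1,\dots,\psi^m$ are independent. Each has a law within total variation distance $2\gamma$ of the law defining $\psi_e^*$. Hence
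$$\mathbb E\Big\|\frac1m\sum_s\psi^s-\psi_e^*\Big\|\le\big(4\delta+4\gamma+m^{-1/2}\big)\max\|\psi_e\|.$$

The norm is inside the expectation, so this estimate applies to any capped prices on the sub-buses. The average earnings of the $m$ states are therefore within $\varepsilon/2$ of the earnings obtained by assigning $\psi_e^*$ to every line above $e$. Those earnings depend only on $[\lambda']$ and equal the left side of (7). One of the $m$ states proves (a).

*Step 4: Unsatisfiable formulas.* Fix capped prices $\lambda$ on the original buses and any state of the constructed network. Move its voltages to the nets $Q_i$, at a loss of at most $\varepsilon/4$.

For $v\in Q_i$, let $F_{i,u,v}(x)$ indicate that sub-bus $(u,x)$ of $i$ has voltage $v$. Define
$$f_{i,c,v}(x)=\mathbb E\big[F_{i,u,v}(x\circ p^{-1})\,\big|\,c\big],\qquad g_{i,c,v}=\mathsf N_\gamma f_{i,c,v}.$$
The two ends of a line are independent given $(c,x,y)$. The earnings thus equal $\mathbb E_c\,E(c)$, where
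$$E(c)=\sum_{e=\{i,j\}}\ \sum_{v\in Q_i,\,v'\in Q_j}\phi_e(v,v';\lambda)\ \mathbb E\big[g_{i,c,v}(x)\,g_{j,c,v'}(y)\big].\tag{8}$$

Call $c$ *influential* if $\mathrm{Inf}_r^{\le d}(f_{i,c,v})>\tau$ for some $i,v,r$. We claim that influential vertices have probability at most $\varepsilon/(4H)$.

Label each influential $c$ with such an $r$. For each $u$, list the coordinates on which some $F_{i,u,v}$ has degree-$d$ influence at least $\tau/2$. The list has at most $2|\mathcal N|qd/\tau$ entries, and we label $u$ with a random entry if it is nonempty. By convexity of influences, for an influential $c$ the coordinate $p(r)$ is on the list of $u$ with conditional probability at least $\tau/2$. Taking first components of the labels gives a labeling of the game that satisfies, in expectation, at least
$$\Pr(c\text{ is influential})\cdot\frac{\tau^2}{4|\mathcal N|qd}.$$
This is at most $\delta$, which proves the claim.

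Now fix a vertex $c$ that is not influential. Let $\xi_a$ be the vectors of the splitting $(B_i,w)$, and let $(\chi_{i,p})_{p\ge0}$ be an orthonormal basis on $B_i$ with $\chi_{i,0}=1$. The vectors
$$\xi_{i,p}=\sum_{a\in B_i}\chi_{i,p}(a)\,\xi_a$$
are orthonormal for each $i$. On lines they satisfy
$$\langle\xi_{i,p},\xi_{j,p'}\rangle=\sum_{a,b}w_{ab}\,\chi_{i,p}(a)\chi_{j,p'}(b).$$

Draw independent standard Gaussian vectors $\zeta_r$ for $r\in I$. In $g_{i,c,v}$, substitute $\langle\xi_{i,p},\zeta_r\rangle$ for $\chi_{i,p}(x_r)$ whenever $p\ge1$, and call the result $\Phi_{i,v}$. These are Gaussian versions defined on a common probability space.

The substitution preserves first and second moments on every line, and different coordinates are independent. So (8) is unchanged when $g$ is replaced by $\Phi$. Also $\sum_v\Phi_{i,v}=1$ identically.

Let $\tilde\Phi_i$ be the probability vector obtained by normalizing the positive part of $\Phi_i$. Then $\|\Phi_i-\tilde\Phi_i\|_1=2\sum_v(-\Phi_{i,v})^+$, which has $L^2$ norm at most $2q\sqrt\beta$ by Fact 2. By the Cauchy–Schwarz inequality, replacing $\Phi$ by $\tilde\Phi$ changes (8) by at most $H(4q\sqrt\beta+4q^2\beta)\le\varepsilon/4$.

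After this replacement, (8) is the expected earnings of the original network when, given the Gaussian vectors, each bus draws its voltage independently from $\tilde\Phi_i$. Hence $E(c)\le h(\lambda)+\varepsilon/4$.

For influential $c$, we have $E(c)\le h(\lambda)+2H$. Averaging over $c$ and adding the loss from the nets gives
$$h'(\lambda)\le h(\lambda)+\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4,$$
which proves (b). ∎
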